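# Dynamic Optimality Fails for KD Trees, Even with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a KD tree can gain from predictions when it may be restructured between lookups. Fu et al. (ICLR 2025) use predicted frequencies to build a KD tree that competes with the best fixed tree. In one dimension, more is possible without any predictions: online binary search trees are $O(\log\log n)$-competitive with the best *changing* tree. We show that this has no analog in higher dimensions. For every $d\ge3$, there are $n$ points on which every randomized online KD tree has competitive ratio $\Omega(\log n)$ for exact lookups, matching the ratio of a fixed balanced tree. In fact, given the exact query frequencies and the next $w$ queries, the optimal ratio is $\Theta(\min(\log n,\,1+n/w))$. In the plane, we prove lower bounds of $\Omega(\log n/\log\log n)$ for deterministic algorithms and $\Omega(\sqrt{\log n/\log\log n})$ for randomized algorithms.

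## 1 Introduction

Learning-augmented search structures use advice about future queries to choose their shape. Predicted frequencies have been used in this way for binary search trees [LLW22], skip lists [ZKH24, FNS+25], and KD trees [FNS+25]. The usual target is the entropy of the query frequencies, which bounds the cost of any fixed tree from below. In this paper, we ask what advice a KD tree needs in order to compete with a tree that changes over time.

**KD trees.** A KD tree [Ben75] recursively divides a point set by axis-parallel cuts. The trees of Fu, Nguyen, Seo, Zesch, and Zhou [FNS+25] store the points at the leaves and let the predictions select both the position and the *axis* of each cut. This second choice has no counterpart in one dimension. All binary search trees on a set of keys have the same leaf order, whereas a KD tree can choose among many orders to suit its workload.

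**Self-adjusting trees.** Splay trees attain the entropy bound up to a constant factor with no advice [ST85]. The dynamic optimality conjecture asserts that they also match, up to a constant factor, an offline tree that knows all queries and pays for its own restructuring. A ratio of $O(\log\log n)$ is attained by Tango trees [DHIP07], and it extends to search trees on trees [BCI+20].

For points with distinct coordinates, a splay tree on the first coordinate is itself a KD tree. Thus frequency predictions save at most a constant factor on successful lookups against the static benchmark. The dynamic benchmark raises a different question:

> *Can an online KD tree compete with the best offline KD tree? If not, how much of the future must an oracle reveal?*

### 1.1 Our Contributions

We answer both questions up to constant factors in every dimension $d\ge3$, and we answer the first negatively in the plane. The point set is fixed, and every query is a lookup of a stored point. The lower bounds need no range queries, updates, or tied coordinates.

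**A tight bound from dimension three.** For $d\ge3$, the optimal competitive ratio is $\Theta(\log n)$, with or without randomization. On our hard sequences, an offline tree pays $O(1)$ per query and every online tree pays $\Omega(\log n)$.

**The value of predictions.** An oracle for the exact frequencies does not improve this ratio. If the oracle also reveals the next $w$ queries, the optimal ratio is
$$\Theta\big(\min(\log n,\ 1+n/w)\big).$$
Hence perfect knowledge of the next $n/\log n$ queries gives no asymptotic improvement, and a constant ratio requires knowledge of $\Omega(n)$ queries. The matching algorithm is simple and tolerates erroneous predictions.

**The plane.** For $d=2$, deterministic algorithms have ratio $\Omega(\log n/\log\log n)$. Randomized algorithms have ratio $\Omega(\sqrt{\log n/\log\log n})$, even with exact frequencies and $w\le n/\log n$. We do not know whether these two bounds are tight.

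**Independence of the cost model.** Our offline trees use only pointer steps and constant-size rearrangements. The online trees may rearrange nodes anywhere, paying only for their search paths and the nodes they remove. The separations therefore hold for every cost model between these two.

**Comparison to [Fre11, MPWZ19].** The closest earlier results concern *unordered* trees, which cannot be searched by key. Fredman [Fre11] proved a logarithmic separation for such trees under rotations and subtree swaps. Munro, Peng, Wild, and Zhang [MPWZ19] extended it to tournament trees, obtaining $\Omega(\sqrt{\log n})$ for any number of fingers. Their offline strategies permute leaves without regard to geometry, so their bounds do not transfer to KD trees.

Two ideas below have precedents in Fredman's proof: offering two continuations for which no single tree is prepared, and handling many copies of a hard permutation cheaply together. Our main new ingredient is a geometric encoding of Boolean clauses as lookup sequences. To our knowledge, no superconstant competitive lower bound was previously known for lookups in KD trees.

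## 2 Self-Adjusting KD Trees with Predictions

In this section, we define the model and give the upper bound. Logarithms are in base two.

Let $S$ be a set of $n\ge2$ points in $\mathbb R^d$, no two of which agree in any coordinate. A *KD tree* on $S$ is a full binary tree with leaf set $S$. We identify each node with the set of points below it. Every internal node has a *cut*, which is a threshold on some axis that separates its two children.

An *execution* for queries $X=(x_1,x_2,\dots)$ in $S$ is a sequence of KD trees $T_0,T_1,\dots$. In step $t$, the algorithm selects an ancestor-closed set of internal nodes of $T_{t-1}$ that includes all ancestors of $x_t$. It reassembles the subtrees hanging from this set into any KD tree $T_t$. The *cost* of the step is the number of selected nodes. For $d=1$, this is equivalent up to constants to the usual binary search tree model; see [MPWZ19, Section 2.2].

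Let $\mathrm{OPT}(X)$ be the least cost of an execution, with $T_0$ chosen freely. An algorithm is *$\rho$-competitive on $S$* if its expected cost on every fixed $X$ is at most $\rho\cdot\mathrm{OPT}(X)+c$, with $c$ independent of $X$. Computation outside the tree is free. A *frequency oracle* reports in advance how often each point occurs in $X$. An algorithm has *lookahead $w$* if it sees $x_t,\dots,x_{t+w-1}$ in step $t$, so an ordinary online algorithm has $w=1$.

Our proofs use two further cost measures.

- The *lenient cost* of step $t$ is the depth of $x_t$ in $T_t$, plus the number of nodes of $T_{t-1}$ that are not nodes of $T_t$.
- The *pointer cost* counts the operations of a pointer that starts at the root and ends at $x_t$. An operation either crosses an edge or makes a *local move*. A local move rearranges a connected set of at most three internal nodes, topped by the pointer, so that the result is a KD tree.

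The lenient cost is at most twice the cost. The cost is at most a constant times the pointer cost, since each operation reaches $O(1)$ new nodes. In all our lower bounds, the online algorithm pays lenient cost and the offline algorithm pays pointer cost.

A fixed balanced tree is $\lceil\log n\rceil$-competitive. Algorithm 1 improves on this when long stretches of queries are predicted.

> **Algorithm 1: KD tree with predicted query blocks**
>
> For each block of $w$ queries:
> 1. Obtain a prediction of the block and find an optimal execution for it.
> 2. Follow that execution while the queries agree with the prediction. To enter it, rebuild the whole tree in the first step.
> 3. At the first disagreement, rebuild into a balanced tree and keep it until the block ends.

**Theorem 2.1.** *If $e$ blocks are predicted incorrectly, Algorithm 1 has cost at most*
$$(1+n/w)\,\mathrm{OPT}(X)+n+e\,(n+2w\lceil\log n\rceil).$$

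In particular, lookahead $w$ gives ratio $1+n/w$. For $w\ge n/\log n$, the ratio remains $O(\log n)$ however wrong the predictions are. We make no claim about the time needed for the planning in line 1.

## 3 Encoding Clauses as Lookups

In this section, we construct point sets on which a KD tree acts as a truth assignment. A grid of points can be stored by columns or by rows, and switching between the two is expensive. This choice represents a variable. For each clause, we give a query sequence that can be served by making many fine cuts along either of two axes. Each option passes through the grids of one variable, and it is cheap when those grids are stored in the matching direction.

Let $d\in\{2,3\}$ and write $\langle j\rangle=\{0,\dots,j-1\}$. Fix a sufficiently large integer $k$, and let $K=2^m$ with $2\le K\le k^{1/8}$.

**Variables and clauses.** Variables are numbered by positive integers. Each has two distinct axes, its *true axis* and its *false axis*. A *literal* is a pair $(u,a)$ with $a$ an axis of $u$, and it stands for $u$ or $\neg u$ accordingly. An *assignment* $\varphi$ gives each variable one of its axes, and satisfies $(u,a)$ if $\varphi(u)=a$. A *clause* is either one literal, or a disjunction of two literals with different variables and different axes.

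**Locations and tests.** A *location* is a pair $z=(z_1,z_2)\in\langle D\rangle^2$, for a parameter $D$. Set
$$\lambda_1(z)=z_1,\qquad\lambda_2(z)=z_2,\qquad\lambda_3(z)=z_1+z_2.$$
A *test* $G$ consists of a clause, a square $Q$ of locations with side $K\Delta$ for an integer $\Delta\ge1$, and an offset $o\in\langle\Delta\rangle^2$. Divide $Q$ into subsquares $Q_{p,q}$ of side $\Delta$, for $p,q\in\langle K\rangle$. The *site* $z_{p,q}$ is the location at offset $o$ in $Q_{p,q}$. An axis $a$ is *active* for $G$ if the clause has a literal on it, which we write as $(u_a,a)$.

For $d=3$, we require $D=K$. Then $\Delta=1$, each clause gives one test, and the sites are all the locations. Only Theorem 4.4 uses $D>K$.

**Points.** Given a collection of variables and tests, we create two kinds of points.

- For each variable $u$, with axes $a,b$, and each location $z$, the *tile* $(u,z)$ has $(k+1)^2$ points indexed by $i_a,i_b\in\langle k+1\rangle$.
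- For each test $G$, site $z_{p,q}$, and $g\in\{1,\dots,k\}$, there is a *chain* of $K$ *probes* indexed by $s\in\langle K\rangle$.

Each probe also has a time index $\pi\in\langle K\rangle$, defined by
$$s=\mathrm{rev}(\pi)\oplus\big((q-p)\bmod K\big), \tag{1}$$
where $\mathrm{rev}$ reverses $m$ bits and $\oplus$ is bitwise exclusive or. The coordinate of a point on an axis is the lexicographic rank of the following key, with locations and tests ordered arbitrarily.

| Point | Axis | Key |
|---|---|---|
| In tile $(u,z)$ | Axis $a$ of $u$, the other being $b$ | $(\lambda_a(z),\,u,\,2i_a,\,z,\,i_b)$ |
| In tile $(u,z)$ | Remaining axis $c$, if $d=3$ | $(\lambda_c(z),\,u,\,0,\,z,\,i_a,\,i_b)$ |
| Probe | Active axis $a$ | $(\lambda_a(z_{p,q}),\,u_a,\,2g-1,\,G,\,s,\,\pi,\,p)$ |
| Probe | Inactive axis $a$ | $(\lambda_a(z_{p,q}),\,0,\,2g-1,\,G,\,p,\,q,\,s)$ |

The keys on each axis are distinct. We always use at most $\sqrt k$ tiles and at most $\sqrt k$ tests. There are then at most $k^{15/8}$ probes, so $N$ tiles give $\Theta(Nk^2)$ points in total. We may add *padding* points that exceed all these points on every axis and are never queried.

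**Requests.** A *pass* over $G$ queries its $kK^3$ probes in lexicographic order of $(g,\pi,s,p)$. The *request* for $G$ consists of $R=\lceil k/(Km)\rceil$ passes. Its length is
$$\ell=RkK^3=\Theta(K^2k^2/m).$$

We first show that satisfied clauses are cheap.

**Lemma 3.1.** *Each assignment $\varphi$ has a KD tree $B_\varphi$ with the following pointer costs.*

1. *A request whose clause is satisfied by $\varphi$ can be served at cost $O(\ell)$, starting and ending at $B_\varphi$.*
2. *Any request can be served in $B_\varphi$ at cost $O(\ell\log k)$.*
3. *$B_\varphi$ can be changed into any $B_{\varphi'}$ at cost $O(Nk^2)$.*

An arbitrary tree need not treat all tiles of a variable alike. We therefore define an *orientation* $\omega$ to give each tile one of the two axes of its variable. A *guard* for the literal $(u,a)$ at the site $z_{p,q}$ is a tile $(u,z)$ such that
$$z\in Q_{p,q},\qquad\lambda_a(z)=\lambda_a(z_{p,q}),\qquad\omega(u,z)\ne a.$$
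A site of a test is *violated* if every literal of its clause has a guard there. When $\Delta=1$, this says that the clause is false under the assignment $\omega(\cdot,z_{p,q})$.

**Lemma 3.2.** *Every KD tree $T$ has an orientation $\omega_T$ with the following property. Suppose an execution starts at $T$ and serves a sequence of requests. Suppose $M$ pairs, each consisting of a requested test and one of its sites, are violated by $\omega_T$, and their guards can be chosen with no tile used twice. Then the lenient cost is at least $Mk^2/40$.*

To see why the two lemmas are compatible, note that each chain on its own is queried in a bit-reversal order, which costs $\Omega(m)$ per query. A tree sorted along an active axis shares this work among many chains. Guards prevent that sharing, and dismantling one costs $\Omega(k^2)$. Thus a test with a constant fraction of violated sites costs $\Omega(m\ell)$, while a satisfied test costs $O(\ell)$.

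## 4 Lower Bounds

In this section, we apply the encoding to sequences of formulas.

**Theorem 4.1.** *For every $d\ge3$ and all sufficiently large $n$, there is a set of $n$ points in $\mathbb R^d$ with the following property. For every $w\ge1$, every randomized algorithm with a frequency oracle and lookahead $w$ has competitive ratio $\Omega(\min(\log n,n/w))$. The implied constant is absolute.*

For the proof, we index Boolean values by the vertices of an $m$-dimensional cube, with $m=\Theta(\log n)$. In round $i$, a random bit decides whether neighbors in direction $i$ must agree or disagree. No tree is prepared for both outcomes, so a round costs $\Omega(n)$ in expectation to an algorithm that has not seen its bit. However, one linear function over $\mathbb F_2$ satisfies all $m$ rounds, so the offline tree pays $O(n)$ for all of them together. The third axis is what lets us express disagreement.

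Combining Theorem 4.1 with Theorem 2.1 and the balanced tree gives the following.

**Corollary 4.2.** *For $d\ge3$, the optimal worst-case competitive ratio with lookahead $w$ is $\Theta(\min(\log n,1+n/w))$, with or without randomization and a frequency oracle.*

In the plane, our two-literal clauses can only express implications. We can still represent integers in unary and replace the parity by a random walk.

**Theorem 4.3.** *For all sufficiently large $n$, there is a set of $n$ points in the plane on which every randomized algorithm with a frequency oracle and lookahead at most $n/\log n$ has competitive ratio $\Omega(\sqrt{\log n/\log\log n})$.*

Against a deterministic algorithm, the adversary can inspect the current tree and request a clause that it violates.

**Theorem 4.4.** *For all sufficiently large $n$, there is a set of $n$ points in the plane on which every deterministic online algorithm has competitive ratio $\Omega(\log n/\log\log n)$.*

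Here we use a path of about $\log n$ equivalences whose two ends are forced to be true and false. The online tree may try to spread its errors by breaking the path at different places in different regions. We show that tests at $O(\log\log n)$ spatial scales always expose a heavily violated clause.

## A Additional Related Works

Recent results in one dimension show that splay trees are $O(\log\log n\,(\log\log\log n)^2)$-competitive [CHH+26] and that Greedy is $O(\log\log n)$-competitive [Lew26]. Our lower bounds rule out such guarantees for any extension of these algorithms to KD trees.

In higher dimensions, odds-on trees [BDD+10] compete with the best fixed decision tree for a query distribution, and Park and Mount [PM12] give a self-adjusting quadtree with guarantees modeled on those of splay trees. Neither is measured against an offline KD tree that changes over time.

Two of our auxiliary lemmas adapt known tools. Lemma C.1 is the split operation for KD trees with freely chosen axes [DEM98]. Lemma C.2 is Wilber's bit-reversal bound [Wil89], which we prove again because we need it for the lenient cost.

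## B Missing Proofs from Section 2

**Proof of Theorem 2.1.** Every query costs at least one, so there are at most $\mathrm{OPT}(X)/w+1$ blocks. The first rebuild in each block costs less than $n$.

The remaining cost of a correctly predicted block is at most its own optimum. These optima sum to at most $\mathrm{OPT}(X)$, because an optimal execution for $X$ contains an execution for each block.

In an incorrectly predicted block, the planned execution costs at most $w\lceil\log n\rceil$, since a balanced tree is one possible plan. The second rebuild and the subsequent searches cost at most $n+w\lceil\log n\rceil$. Summing over the blocks proves the theorem. ∎

## C Missing Proofs from Section 3

The *$a$-range* of a point set is the smallest interval containing its coordinates on axis $a$. Two disjoint nodes are separated by the cut at their lowest common ancestor. Hence:

$$\text{Two nodes of one tree whose ranges meet on every axis are nested.}\tag{2}$$

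For $A\subseteq S$, the nonempty sets $\nu\cap A$ with $\nu\in T$ form a KD tree $T|A$. A node *splits* $A$ if both its children meet $A$. The map $\nu\mapsto\nu\cap A$ is a bijection from the nodes that split $A$ to the internal nodes of $T|A$.

The *position* of a point on an axis is the pair of the first two entries of its key. An *$a$-slice* of a tile is the set of its points with a given value of $i_a$. The keys have the following properties.

- The points of an $a$-slice are consecutive on axis $a$. If $d=3$, the points of a tile are consecutive on its remaining axis.
- Two different tiles have the same position on at most one axis, because any two of the $\lambda_a$ determine a location.
- No probe has the position of a tile on all axes. Indeed, a tile has the same variable in all its keys, and a probe does not.

### C.1 Serving Satisfied Clauses

**Lemma C.1.** *Suppose a cut $\tau$ crosses $j\ge1$ nodes of a subtree, meaning that they have points on both of its sides. With pointer cost $O(j)$, we can make $\tau$ the cut at the root of the subtree, with the restrictions to its two sides as children.*

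*Proof.* Recursively treat each crossed child of the root. At most four subtrees now hang from the root and its crossed children, and each lies on one side of $\tau$. One local move groups them first by $\tau$ and then by the old root cut. ∎

**Proof of Lemma 3.1.** Keep any padding in a separate child of the root. This adds $O(1)$ to each step, so we ignore it.

*The tree.* Split the points in a balanced way by their positions on axis 1, then on axis 2, and then on axis 3 if present. Each resulting class is one tile or a set of probes. Store each set of probes in a balanced tree.

Fix a balanced ordered tree $\Gamma$ on $\langle k+1\rangle$. In a tile of a variable $u$ with $\varphi(u)=a$, separate the $a$-slices according to $\Gamma$, and store each slice according to $\Gamma$ on the other index. This defines $B_\varphi$. Its height is $O(\log k)$, which proves part 2.

*Changing the assignment.* To change a tile from axis $a$ to axis $b$, apply Lemma C.1 to the root cut of $\Gamma$ on the index $i_b$. This cut crosses only the $k$ nodes above the slices and the $k+1$ slice roots. Both resulting subtrees have the same form as before, on a smaller range of $i_b$. Recursing makes $k$ cuts at cost $O(k)$ each and produces the required tree. Reaching the tile costs $O(\log k)$. This proves part 3.

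*Rearranging above the slices.* Call the slices used in $B_\varphi$, together with the individual probes, *atoms*. There are $O(k^{15/8})$ atoms. Let $T'$ be any KD tree containing the same atom subtrees. We can change $T'$ into $B_\varphi$ by applying Lemma C.1 to the cuts of $B_\varphi$ from the top down. No atom is crossed, so a node of $B_\varphi$ containing $j$ atoms costs $O(j)$. The total is $O(k^{15/8}\log k)=O(\ell)$. Local moves are reversible, so the opposite change has the same cost. For part 1, it therefore suffices to serve the request at cost $O(\ell)$ using any trees of this kind.

*Serving the request.* Let $(u,a)$ be a satisfied literal of the test $G$. No atom has points on both sides of a probe of $G$ on axis $a$. Indeed, the atoms in tiles of $u$ are consecutive on that axis, and tiles of other variables have different positions there. The points other than the probes of $G$ thus form maximal runs along axis $a$ that are unions of atoms. Call these runs *slabs*, and store each as a restriction of $B_\varphi$.

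Above the slabs and the probes of $G$, we cut only on axis $a$. An ordered list of subtrees $I_1,\dots,I_c$ can be stored with a *finger* at $j$, by taking as internal nodes the whole list, the prefixes ending at or before $j$, and the suffixes starting after $j$. Then $I_j$ has depth at most two, and moving the finger by one place takes at most one rotation.

Nest four levels of such lists, following the key entries $\lambda_a$, $g$, $s$, and $(\pi,p)$. The slabs are extra items in the first two levels. A query costs $O(1)$ plus the distance moved by its four fingers. A nondecreasing run of visits to a list of length $c$ moves its finger by $O(c)$, including the move to the start of the run. In one pass, we have the following counts.

| Level | Number of lists | Length of a list | Runs per list |
|---|---|---|---|
| $\lambda_a$ | $1$ | $O(K)$ | $\le2kK^2$ |
| $g$ | $O(K)$ | $O(k)$ | $1$ |
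| $s$ | $O(Kk)$ | $\le K$ | $\le K$ |
| $(\pi,p)$ | $O(K^2k)$ | $\le2K$ | $1$ |

For the first row, fixing $(g,\pi,s)$ fixes $(q-p)\bmod K$ by (1). As $p$ increases, $\lambda_a$ then increases except when $q$ wraps around, which happens at most once. The other run counts follow from the order $(g,\pi,s,p)$. For the length in the last row, $\lambda_a$ and $(q-p)\bmod K$ determine at most two sites.

Each row contributes $O(kK^3)$, so the $R$ passes cost $O(\ell)$. ∎

### C.2 The Cost of Violated Sites

We view the lenient cost as a set of unit charges. Step $t$ places a *search charge* on each proper ancestor of $x_t$ in $T_t$, and a *removal charge* on each node of $T_{t-1}$ missing from $T_t$. We also allow steps without a query.

Restricting all trees and queries to a set $A$ gives an execution on $A$. Each of its charges corresponds to a distinct original charge on a node that splits $A$. For removal charges, this holds because $\nu\cap A$ can disappear only if $\nu$ does.

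**Lemma C.2.** *Let the points $0,\dots,K-1$ appear in this order on every axis, and let $r\in\langle K\rangle$. Any execution on these points that serves $\mathrm{rev}(0)\oplus r,\dots,\mathrm{rev}(K-1)\oplus r$ has lenient cost at least $Km/2$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Let $A^-$ and $A^+$ be the lower and upper halves. The queries alternate between them, and each half sees a sequence of the same form. No node splits both halves. By induction, the two restricted executions account for at least $K(m-1)/2$ distinct charges. Call all charges not used by these executions *spare*.

Group the queries into $K/2$ consecutive pairs. Consider a pair served in steps $t<t'$, and assume by symmetry that its first query lies in $A^-$. If the root of $T_t$ does not split $A^-$, its search charge is spare. The same holds if the root of $T_{t'}$ does not split $A^+$.

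Otherwise, $T_t$ has a non-root node properly containing $A^+$, and $T_{t'}$ has none. Take the last tree in this interval that has such a node, and let $\nu$ be the smallest one. It is removed in the next step. It does not split $A^-$, since otherwise its upper child would be a smaller choice. Moreover, $\nu\cap A^+=A^+$ is never removed from the restriction to $A^+$. Hence this removal charge is spare.

The pairs occupy disjoint intervals of steps, so there are at least $K/2$ spare charges. ∎

**Lemma C.3.** *Let $\beta$ be a tile. Among pairwise disjoint nodes of a KD tree, at most $16(k+1)$ meet both $\beta$ and another tile.*

*Proof.* Let such a node contain $x\in\beta$ and a point $x'$ of another tile. The tiles have different positions on one of the two axes of $\beta$, say $b$. Let $a$ be its other axis. Then $x'$ lies outside each of the following intervals, while $x$ lies inside:

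- the $b$-range of $\beta$;
- the $a$-range of the $a$-slice containing $x$;
- if $d=3$, the range of $\beta$ on the remaining axis.

Record $b$, the slice, and the side of each interval on which $x'$ lies. There are at most $2(k+1)\cdot8$ possible records. On each axis, the range of the node contains the endpoint of the interval on the recorded side. By (2), disjoint nodes have different records. ∎

**Proof of Lemma 3.2.** For $g\in\{1,\dots,k\}$, a set *spans the $a$-gap $g$* of a tile if it contains points of that tile with $i_a<g$ and with $i_a\ge g$.

*The orientation.* For a tile $\beta$ with axes $a,b$, let $\mu_a(\beta)$ be the minimum, over all sets of $\lceil k/3\rceil$ $a$-gaps, of the number of nodes of $T|\beta$ that span at least one of them. Define $\mu_b(\beta)$ likewise.

Minimizing sets of gaps on the two axes divide $\beta$ into $(\lceil k/3\rceil+1)^2$ nonempty rectangles. The nodes spanning these gaps are ancestor-closed, and every subtree hanging from them lies in one rectangle. Hence
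$$\mu_a(\beta)+\mu_b(\beta)\ge(\lceil k/3\rceil+1)^2-1\ge k^2/9.$$
Choose an axis on which $\mu\ge k^2/18$, and let $\omega_T(\beta)$ be the other axis. Every guard $\beta$ for a literal on axis $a$ then has $\mu_a(\beta)\ge k^2/18$.

*Stable pieces.* Let $Z$ be the lenient cost of the execution. Call a node of $T$ *stable* if it is a leaf, or if it belongs to every tree of the execution and contains no queried point. Every unstable node receives a charge. The maximal stable nodes, which we call *pieces*, therefore partition $S$ into at most $Z+1$ parts.

Fix the guards of the $M$ violated sites, where we may assume $M\ge1$. A guard for axis $a$ is *broken* if at least $\lceil k/3\rceil$ of its $a$-gaps are spanned by no piece.

*Case 1: at least $M/2$ of the sites have a broken guard.* Let $\beta$ be a broken guard for axis $a$. Its nonempty intersections with the pieces are nodes of $T|\beta$ that partition $\beta$. Any node of $T|\beta$ that spans one of the unspanned gaps lies strictly above this partition. Thus more than $\mu_a(\beta)\ge k^2/18$ pieces meet $\beta$. By Lemma C.3, all but $16(k+1)$ of them meet no other tile. The guards are distinct, so
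$$Z+1\ge\frac M2\left(\frac{k^2}{18}-16(k+1)\right).$$
For large $k$, this gives $Z\ge Mk^2/40$.

*Case 2: at least $M/2$ of the sites have no broken guard.* Such a site has at most two guards. For at least $k/3$ values of $g$, each of them has its gap $g$, on the axis of its literal, spanned by a piece. Call the corresponding chains *guarded*. There are at least $Mk/6$ guarded chains.

We claim that no node $\nu$ of any tree in the execution splits three guarded chains. Suppose otherwise, and let its cut be on axis $a$. The cut lies within the $a$-ranges of all three chains, so their keys on that axis share their first four entries. They therefore have the same test, the same $g$, and the same $\lambda_a$. The axis must be active, because different chains have disjoint ranges on an inactive axis.

The three sites lie on a line. Let $(u_a,z)$ be the guard for axis $a$ at the middle site, and let $P$ be a piece spanning its $a$-gap $g$. On axis $a$, the range of $P$ contains all three chains, so $P$ has points on both sides of the cut.

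On every other axis $b$, the value $\lambda_b(z)$ lies strictly between the values at the two outer sites. For $d=2$, this is because $z$ lies in the middle subsquare. For $d=3$, $z$ is the middle site itself, and $\lambda_b$ is strictly monotone along the line.

Thus the ranges of $P$ and $\nu$ meet on every axis. Since $P$ belongs to the current tree, (2) shows that the two nodes are nested. The node $\nu$ contains queried points, whereas the stable internal node $P$ does not. So $P$ lies inside one child of $\nu$, which contradicts its having points on both sides of the cut. This proves the claim.

Consequently, each charge is used by at most two restrictions to guarded chains. The probes of a chain are ordered by $s$ on every axis, and each pass queries them in increasing order of $\pi$. By (1) and Lemma C.2, each restriction costs at least $RKm/2\ge k/2$. Therefore
$$Z\ge\frac12\cdot\frac{Mk}{6}\cdot\frac k2\ge\frac{Mk^2}{40}.\qquad∎$$

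## D Missing Proofs from Section 4

Each construction below gives $n_0(k)$ points for every large $k$. To obtain exactly $n$ points, take the largest $k$ with $n_0(k)\le n$ and add padding. In all cases, $\log k=\Theta(\log n)$. In Sections D.1 and D.2, we also have $n_0(k+1)=O(n_0(k))$, so $n=\Theta(n_0(k))$.

### D.1 Three or More Dimensions

**Proof of Theorem 4.1.** It suffices to treat $d=3$, since adding copies of the first coordinate does not change the set of KD trees. Set $m=\lfloor(\log k)/8\rfloor$ and $D=K$.

*The clauses.* For each $v\in\{0,1\}^m$, create four variables with the following axes.

| Variable | $y_{v,0}$ | $y_{v,1}$ | $y_{v,2}$ | $y_{v,3}$ |
|---|---|---|---|---|
| True axis | 1 | 1 | 2 | 2 |
| False axis | 2 | 3 | 3 | 1 |

An *$i$-edge* is a pair $(v,v')$ that differs only in coordinate $i$, with $v_i=0$. For $1\le i\le m$ and $\sigma\in\{0,1\}$, the formula $F_{i,\sigma}$ consists of

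- $y_{v,j}\leftrightarrow y_{v,j+1}$ for all $v$ and $j=0,1,2$;
- $y_{v,0}\leftrightarrow y_{v',0}$ for every $i$-edge, if $\sigma=0$;
- $y_{v,0}\leftrightarrow\neg y_{v',3}$ for every $i$-edge, if $\sigma=1$.

Write each equivalence as two clauses. The table shows that the two literals of each clause have different axes. There are $4K^3$ tiles and $O(mK)$ tests, both at most $\sqrt k$ for large $k$. Thus $n=\Theta(K^3k^2)$.

*The sequence.* A *round* for $F_{i,\sigma}$ requests its $7K$ tests in a fixed order. It has length $\Lambda=7K\ell=\Theta(n/m)$. Let $Y$ be a large multiple of $m$. Play $Y$ rounds, with $i$ cycling through $1,\dots,m$ and with independent uniform bits $\sigma$. Then repeat these $Y$ rounds with all bits complemented. The total query frequencies do not depend on the bits, so the frequency oracle reveals nothing about them.

*Offline cost.* Consider a phase of $m$ rounds with bits $\sigma_1,\dots,\sigma_m$. The assignment
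$$y_{v,j}=\sum_i\sigma_iv_i\bmod2$$
satisfies all its formulas. By Lemma 3.1, changing to this assignment and serving the phase costs $O(n+m\Lambda)=O(n)$. Hence $\mathrm{OPT}=O(nY/m)$.

*Online cost.* Let $h=\lceil w/\Lambda\rceil$, and divide the first $Y$ rounds into windows of $h+1$ rounds. Fix a complete window, and let $i$ and $\sigma$ be the direction and bit of its last round. Condition on the algorithm's randomness and all the other independent bits. The tree $T$ at the start of the window is then fixed, because the lookahead has not reached that last round.

For each of the $K/2$ $i$-edges, the clauses of $F_{i,0}\wedge F_{i,1}$ on its eight variables are unsatisfiable. Thus at each of the $K^2$ locations, $\omega_T$ violates one of these clauses. Choose one for each pair of an edge and a location. Different pairs use disjoint tiles, since the $i$-edges form a matching.

Each chosen clause belongs to $F_{i,\sigma}$ with probability at least $1/2$. By Lemma 3.2, the expected lenient cost of the window is at least
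$$\frac12\cdot\frac{K^3}{2}\cdot\frac{k^2}{40}=\frac{K^3k^2}{160}. \tag{3}$$
The expected total cost is therefore $\Omega(n)\lfloor Y/(h+1)\rfloor$. Averaging the competitive inequality over the sequence and letting $Y\to\infty$ gives $\rho=\Omega(m/(h+1))$. Finally, $h+1=O(1+wm/n)$ and $m=\Theta(\log n)$. ∎

### D.2 Randomized Algorithms in the Plane

**Proof of Theorem 4.3.** Take $m$ and $D$ as above, and let $L=\lceil\sqrt{2m\ln m}\,\rceil$. Create variables $y_{v,j}$ for $v\in\{0,1\}^m$ and $-L\le j\le L$, all with true axis 1 and false axis 2. For $\sigma\in\{-1,1\}$, the formula $F_{i,\sigma}$ consists of

- the unit clauses $y_{v,-L}$ and $\neg y_{v,L}$ for all $v$;
- $y_{v,j}\leftrightarrow y_{v',j+\sigma}$ for every $i$-edge, whenever both indices are in range.

There are $(2L+1)K^3$ tiles and $O(mKL)$ tests, both at most $\sqrt k$ for large $k$. Thus $n=\Theta(LK^3k^2)$, and each round has length $2K(L+1)\ell=\Theta(n/m)$. Play $Y$ rounds with independent uniform signs, followed by the same rounds with the opposite signs. Again the frequencies are fixed.

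*Offline cost.* In a phase of $m$ rounds, put $\theta_v=\sum_i\sigma_iv_i$, and make $y_{v,j}$ true exactly when $j\le\theta_v$. This satisfies all equivalences. By Hoeffding's inequality, a given unit clause fails with probability at most
$$\Pr[\,|\theta_v|\ge L\,]\le2e^{-L^2/(2m)}\le2/m.$$
By Lemma 3.1 and $\log k=O(m)$, every request has expected cost $O(\ell)$. Including the change of assignment, a phase has expected cost $O(n)$. Hence $\mathbb E[\mathrm{OPT}]=O(nY/m)$.

*Online cost.* On an $i$-edge, the two formulas together imply
$$y_{v,j}\leftrightarrow y_{v',j+1}\quad\text{and}\quad y_{v',j+1}\leftrightarrow y_{v,j+2}\qquad(-L\le j\le L-2).$$
They therefore force $y_{v,-L}\leftrightarrow y_{v,L}$, which contradicts the unit clauses. Unsatisfiability on each edge was the only property of the clauses used to derive (3). So each window has expected lenient cost $\Omega(K^3k^2)=\Omega(n/L)$.

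Since $w\le n/\log n$, a window has $O(1)$ rounds. Letting $Y\to\infty$ gives $\rho=\Omega(m/L)=\Omega(\sqrt{\log n/\log\log n})$. ∎

### D.3 Deterministic Algorithms in the Plane

Set
$$J=\lceil\log\log k\rceil+1,\qquad L=2^{J-1},\qquad m=\left\lfloor\frac{\log k}{8J}\right\rfloor,\qquad D=K^J.$$
Use variables $y_0,\dots,y_L$, all with true axis 1 and false axis 2. The clauses are $y_0$, $\neg y_L$, and $y_i\vee\neg y_{i'}$ for $|i-i'|=1$.

Recursively divide $\langle D\rangle^2$ into $K^2$ equal subsquares, and say that a square of side $K^j$ has *level* $j$. Create a test for every clause, every square of level at least one, and every offset. Since $D\le k^{1/8}$, the $(L+1)D^2$ tiles and $O(LJD^2)$ tests both number at most $\sqrt k$ for large $k$.

**Lemma D.1.** *Let $\varepsilon=10^{-3}$. Every orientation violates at least $\varepsilon K^2$ sites of some test.*

*Proof.* Suppose not. Let $\alpha_i(Q)$ be the fraction of locations $z\in Q$ with $\omega(y_i,z)=1$. Fix a square $Q$ of level at least one, and choose a uniform offset $(o_1,o_2)$.

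In a child square $Q'$, the literal $y_i$ has a guard exactly when the column selected by $o_1$ contains a tile of $y_i$ oriented to axis 2. This has probability at least $1-\alpha_i(Q')$. Likewise, $\neg y_{i'}$ has a guard with probability at least $\alpha_{i'}(Q')$, depending only on $o_2$. The two events are independent. Thus, for a uniformly random child $Q'$ and $|i-i'|=1$,
$$\mathbb E\big[(1-\alpha_i(Q'))\,\alpha_{i'}(Q')\big]<\varepsilon,\qquad\alpha_0(Q)>1-\varepsilon,\qquad\alpha_L(Q)<\varepsilon. \tag{4}$$

For $\alpha,\alpha'\in[0,1]$, we have $(1-\alpha)\alpha'+(1-\alpha')\alpha\ge\min(\alpha,1-\alpha)$. Applying (4) in both directions and using Markov's inequality gives, for every $i$,
$$\Pr[\,0.1<\alpha_i(Q')<0.9\,]\le20\varepsilon=0.02. \tag{5}$$

We now find, for $j=J,J-1,\dots,1$, a square $Q$ of level $j$ and indices $i<i'$ such that
$$i'-i=2^{j-1},\qquad\alpha_i(Q)\ge0.9,\qquad\alpha_{i'}(Q)\le0.1.$$
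For $j=J$, take the whole square and the indices $0,L$.

Given such a choice at level $j\ge2$, let $i''=(i+i')/2$. By Markov's inequality, each of the events $\alpha_i(Q')\le0.1$ and $\alpha_{i'}(Q')\ge0.9$ has probability at most $1/9$. Apply (5) to $i$, $i'$, and $i''$. Since $2/9+0.06<1$, some child $Q'$ satisfies
$$\alpha_i(Q')\ge0.9,\qquad\alpha_{i'}(Q')\le0.1,\qquad\alpha_{i''}(Q')\notin(0.1,0.9).$$
One of the pairs $(i,i'')$ and $(i'',i')$ then works for $Q'$.

At level one, we have $i'=i+1$, and the children are single locations. At least a $0.8$ fraction of them have $\alpha_i=1$ and $\alpha_{i+1}=0$. This contradicts (4). ∎

**Proof of Theorem 4.4.** Generate $Y$ requests as follows. If $T$ is the current tree of the algorithm, request a test given by Lemma D.1 for $\omega_T$. Since the algorithm is deterministic, this defines a fixed sequence. Guards at different sites lie in different subsquares, so Lemma 3.2 applies. Each request has lenient cost $\Omega(K^2k^2)=\Omega(m\ell)$.

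For $0\le\theta<L$, let $\varphi_\theta$ make exactly $y_0,\dots,y_\theta$ true. It fails only the clause $y_{\theta+1}\vee\neg y_\theta$. These $L$ clauses are distinct, so some $\varphi_\theta$ fails at most $Y/L$ of the requests. Since $L\ge\log k$, Lemma 3.1 gives
$$\mathrm{OPT}=O\!\left(Y\ell+\frac YL\,\ell\log k\right)=O(Y\ell).$$
Letting $Y\to\infty$ gives $\rho=\Omega(m)=\Omega(\log n/\log\log n)$. ∎
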